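# A Short Proof of Consistency for Conditional Independence Testing using Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery depends on reliable estimates of conditional dependence. For discrete data, Marx and Vreeken proposed the score SCI. Their main theorem states that, divided by the sample size, it is an asymptotically unbiased and $L_2$ consistent estimator of conditional mutual information (CMI).

We give a short, self-contained proof for both versions of the score. It treats stochastic complexity as a code length, and needs neither an asymptotic expansion of the regret nor the convergence of empirical entropies. It uses no limit theorem and yields an explicit error bound at every sample size. We also give an elementary proof that the regret is log-concave, which closes a gap in the original argument for that property.

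## 1 Introduction

Many causal discovery algorithms build a graph by asking whether two variables $X$ and $Y$ are independent given a set of variables $Z$ (Spirtes et al., 2000). In a chain $X \to Z \to Y$, for example, the independence $X \perp\!\!\!\perp Y \mid Z$ is what allows them to delete the edge between $X$ and $Y$. This independence holds exactly when the conditional mutual information $I(X;Y\mid Z)$ vanishes, so the task is to estimate CMI from a sample.

Marx and Vreeken (2019) do so with a difference of stochastic complexities, called SCI, based on either factorized or quotient normalized maximum likelihood (fNML and qNML). Their main result, Theorems 3 and 4 of their paper, is that

$$\mathbb E\big[\tfrac1n \mathit{SCI}\big]\to I(X;Y\mid Z)\qquad\text{and}\qquad \mathbb E\Big[\big(\tfrac1n \mathit{SCI}-I(X;Y\mid Z)\big)^2\Big]\to0 .$$

They split $\frac1n\mathit{SCI}$ into the plug-in estimate of CMI and a regret term, which leaves two limits to establish. For the regret they use the asymptotic expansion of Rissanen (1996). The convergence of the plug-in estimate is left implicit. It can be taken from Antos and Kontoyiannis (2001), as in the later work of Marx et al. (2021).

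We avoid this split. Stochastic complexity is the code length of a distribution that sums to one and is never much smaller than the true distribution. These two facts keep it close to the ideal code length, which is a sum of independent terms. The theorem then follows from the variance of that sum.

The nearest earlier arguments are those of Ryabko (2008) and Jiao et al. (2013), who compare universal and ideal code lengths for ergodic sources, and we owe this viewpoint to that literature. Jiao et al. obtain $L_1$ and almost sure convergence for sequential codes. This does not cover the present theorem, which concerns $L_2$ convergence and a code that is not sequential. Suzuki (2016) also estimates mutual information from code lengths. The two facts themselves are classical: the first underlies Barron's no-hypercompression inequality (Barron, 1985; Grünwald, 2007), and the second comes from counting types (Cover and Thomas, 2006). Our contribution is to combine them into a direct second-moment bound that proves the whole theorem.

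After fixing notation, we prove the theorem in three short steps: Lemma 1, Lemma 2 and Theorem 1. The proof of log-concavity is independent of these and is given in the appendix.

## 2 Conditional Mutual Information

We begin with the setting, and express CMI through ideal code lengths.

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y,Z)$ with mass function $p$. The domains are finite, as the definition of SCI requires, and we put $d=|\mathcal X||\mathcal Y||\mathcal Z|$. We assume nothing else. In particular, the variables may be multivariate and $p$ may have zeros. Logarithms are natural, since another base only rescales SCI and CMI by the same factor. We write $\|A\|=(\mathbb E A^2)^{1/2}$.

**Definition 1.** The conditional mutual information $I=I(X;Y\mid Z)$ is the mean of

$$\iota(X,Y,Z)=\log\frac{p(X\mid Z,Y)}{p(X\mid Z)}=\log\frac{p(Y\mid Z,X)}{p(Y\mid Z)} .$$

As $\iota$ takes finitely many values on the support of $p$, it has a finite variance $\sigma^2$. By independence, the sum $J=\sum_i\iota(X_i,Y_i,Z_i)$ satisfies

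$$\mathbb E J=nI,\qquad \|J-nI\|=\sigma\sqrt n. \tag{1}$$

Throughout, $U$ and $W$ stand for disjoint subtuples of $(X,Y,Z)$, so that $|\mathcal U||\mathcal W|\le d$. An empty $W$ is treated as a constant and dropped from the notation. The *ideal code length* of $U$ given $W$ is

$$L(U\mid W)=-\sum_{i=1}^n\log p(U_i\mid W_i).$$

By definition, $L(U\mid W)=L(U,W)-L(W)$ and

$$J=L(X\mid Z)-L(X\mid Z,Y)=L(Y\mid Z)-L(Y\mid Z,X). \tag{2}$$

These lengths depend on the unknown $p$. SCI replaces them by stochastic complexities.

## 3 Stochastic Complexity as a Code Length

For strings of length $m$ over $k$ symbols, the normalized maximum likelihood distribution (Shtarkov, 1987) divides the maximum likelihood of a string by

$$\mathcal C_k^m=\sum_{u^m}\max_\theta\prod_{i=1}^m\theta(u_i),\qquad \mathcal C_k^0=1,$$

where $\theta$ ranges over all distributions on the $k$ symbols. We first recall the conditional versions, and then compare them with $L$.

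### 3.1 Factorized and Quotient Stochastic Complexity

The fNML code (Silander et al., 2008) groups a sample $(u^n,w^n)$ by the value of $W$ and encodes each group separately. If $n_w$ are the group sizes and $\hat H$ is the empirical entropy, its length is

$$S_f(U\mid W)=n\hat H(U\mid W)+\mathcal R_f(U\mid W),\qquad \mathcal R_f(U\mid W)=\sum_{w\in\mathcal W}\log\mathcal C_{|\mathcal U|}^{n_w}.$$

The qNML version (Silander et al., 2018) is

$$S_q(U\mid W)=n\hat H(U\mid W)+\log\frac{\mathcal C^n_{|\mathcal U||\mathcal W|}}{\mathcal C^n_{|\mathcal W|}}=S_f(U,W)-S_f(W).$$

Fix $w^n$. For a conditional distribution $\theta(u\mid w)$, let $P_\theta(u^n)=\prod_i\theta(u_i\mid w_i)$. The maximum likelihood is $\max_\theta P_\theta(u^n)=e^{-n\hat H(U\mid W)}$. Each group has its own parameters, so multiplying out the sums $\mathcal C_{|\mathcal U|}^{n_w}$ gives

$$e^{\mathcal R_f(U\mid W)}=\sum_{u^n}\max_\theta P_\theta(u^n). \tag{3}$$

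The definition of $S_f$ therefore reads

$$S_f(U\mid W)=-\log Q(u^n),\qquad Q(u^n)=e^{-\mathcal R_f(U\mid W)}\max_\theta P_\theta(u^n), \tag{4}$$

and $Q$ sums to one over $\mathcal U^n$.

### 3.2 Distance to the Ideal Code Length

All we need to know about the regret is the usual counting bound.

**Lemma 1.** *For every sample, $\mathcal R_f(U\mid W)\le d\log(n+1)$.*

**Proof:** The likelihood $P_\theta(u^n)$ depends on $u^n$ only through the counts of the pairs $(u,w)$, which are at most $d$ numbers in $\{0,\dots,n\}$. Hence all maxima in Eq. (3) are attained within a set $T$ of at most $(n+1)^d$ parameters. Bounding each maximum by the sum over $T$ gives $e^{\mathcal R_f(U\mid W)}\le\sum_{\theta\in T}\sum_{u^n}P_\theta(u^n)=|T|$. $\square$

The next lemma is the key step. Put $b_n=1+d\log(n+1)$.

**Lemma 2.** *We have $\|S_f(U\mid W)-L(U\mid W)\|\le b_n$.*

**Proof:** Given $W^n$, the true law $P$ of $U^n$ is one of the $P_\theta$. Let $\rho=Q(U^n)/P(U^n)$, so that $\log\rho=L(U\mid W)-S_f(U\mid W)$. Then

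$$\rho\ge(n+1)^{-d}\qquad\text{and}\qquad\mathbb E[\rho\mid W^n]=\sum_{u^n:\,P(u^n)>0}Q(u^n)\le1,$$

where the first inequality follows from Eq. (4) and Lemma 1. Since $\log t\le\sqrt t$ for all $t>0$, we get

$$|\log\rho|\le d\log(n+1)+\sqrt\rho .$$

Now take norms and use $\|\sqrt\rho\|^2=\mathbb E\rho\le1$. $\square$

It remains to apply this bound to each term of SCI.

## 4 Consistency of Stochastic Complexity based Conditional Independence

We recall the two scores of Marx and Vreeken, each of which declares independence when it is at most zero.

**Definition 2.** The factorized and quotient scores are

$$\begin{aligned}
\mathit{SCI}_f&=\max\{S_f(X\mid Z)-S_f(X\mid Z,Y),\ S_f(Y\mid Z)-S_f(Y\mid Z,X)\},\\
\mathit{SCI}_q&=S_q(X\mid Z)-S_q(X\mid Z,Y).
\end{aligned}$$

### 4.1 Bias and Mean Squared Error of SCI

We can now prove the main theorem, in a form that holds at every sample size.

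**Theorem 1.** *Let $\mathit{SCI}$ be either $\mathit{SCI}_f$ or $\mathit{SCI}_q$. For all $n\ge1$,*

$$\Big|\mathbb E\big[\tfrac1n\mathit{SCI}\big]-I\Big|\le\frac{4b_n}{n}\qquad\text{and}\qquad\big\|\tfrac1n\mathit{SCI}-I\big\|\le\frac{\sigma}{\sqrt n}+\frac{4b_n}{n}.$$

*Both bounds tend to zero. Hence $\frac1n\mathit{SCI}$ is asymptotically unbiased and $L_2$ consistent for $I(X;Y\mid Z)$.*

**Proof:** By Eq. (1), both claims follow from

$$\|\mathit{SCI}-J\|\le4b_n. \tag{5}$$

Write $\mathit{SCI}_f=\max\{A,B\}$. By Eq. (2) and Lemma 2, each of $A$ and $B$ is within $2b_n$ of $J$ in norm. As $|\max\{A,B\}-J|\le|A-J|+|B-J|$, Eq. (5) holds for $\mathit{SCI}_f$.

For the quotient score, we have $\mathit{SCI}_q=S_f(X,Z)-S_f(Z)-S_f(X,Y,Z)+S_f(Y,Z)$. The same expression with $L$ in place of $S_f$ equals $J$, so applying Lemma 2 to the four terms gives Eq. (5). $\square$

This completes the proof of the main theorem. We next turn to two properties of the regret that it did not require.

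### 4.2 Properties of the Regret

Marx and Vreeken interpret $\mathcal R_f(X\mid Z,Y)-\mathcal R_f(X\mid Z)$ as a threshold, and their Theorem 1 states that it is non-negative. This can be read off Eq. (3).

**Lemma 3.** *For every sample, $\mathcal R_f(X\mid Z)\le\mathcal R_f(X\mid Z,Y)$.*

**Proof:** Every $\theta(x\mid z)$ is also a conditional distribution $\theta(x\mid z,y)$ that ignores $y$. Conditioning on $Y$ as well thus takes each maximum in Eq. (3) over a larger set. $\square$

We claim no novelty for Lemma 3. Its proof is the sub-additivity argument of Boucheron et al. (2009, Proposition 4 in the arXiv version) and Silander et al. (2018, Appendix B), applied to all groups at once.

Marx and Vreeken derive it instead from a stronger property, their Lemma 1. They also use that property to explain why the regret is largest when the conditioning variable is uniform.

**Theorem 2.** *For $k\ge2$ and $n\ge1$, we have $(\mathcal C_k^n)^2\ge\mathcal C_k^{n-1}\,\mathcal C_k^{n+1}$.*

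In Appendix A we prove this by writing the regret as an integral against a gamma density, and we identify the step that fails in the original proof.

### 4.3 Discussion

The original proof of the main theorem can already be shortened by using Lemma 1 in place of Rissanen's expansion. The result is the simplest alternative we know of, so we include it in the comparison.

| Proof | Regret | Sampling error | Error bound |
|---|---|---|---|
| Marx and Vreeken | Rissanen's expansion | plug-in consistency, left implicit | none |
| Shortened plug-in proof | counting | law of large numbers, continuity of entropy on the closed simplex, bounded convergence | none |
| This paper | counting | $\log t\le\sqrt t$, variance of a sum | explicit for all $n$ |

The saving comes from comparing SCI with $J$. The plug-in estimate is a nonlinear function of the counts and needs a convergence argument of its own, whereas the mean and variance of $J$ are known exactly.

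Eq. (5) also gives more than consistency. The reverse triangle inequality shows that $\|\frac1n\mathit{SCI}-I\|\ge\sigma/\sqrt n-4b_n/n$, so the term $\sigma/\sqrt n$ in Theorem 1 is sharp. Moreover, $\sum_n\|\mathit{SCI}-J\|^2/n^2$ is finite, so $(\mathit{SCI}-J)/n\to0$ almost surely. With the strong law of large numbers for $J$, this gives $\frac1n\mathit{SCI}\to I$ almost surely, which is the limit in Lemma 2 of Marx and Vreeken.

## 5 Conclusion

We showed that both versions of SCI lie within $L_2$ distance $4+4d\log(n+1)$ of a sum of $n$ i.i.d. terms whose common mean is the conditional mutual information. Asymptotic unbiasedness and $L_2$ consistency follow at once, with explicit rates. The argument uses only that the underlying code is normalized and has small regret.

## A Log-Concavity of the Regret

### A.1 Proof of Theorem 2

We start from the same published formula as the original proof (Mononen and Myllymäki, 2008). For $n\ge1$ and $k\ge2$,

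$$\mathcal C_k^n=\sum_{j=0}^n\binom nj\frac{1}{n^j}\,\frac{(k+j-2)!}{(k-2)!}. \tag{6}$$

For $k=2$, the integral below is the classical one for Ramanujan's $Q$-function. The final step is the standard level-set proof of the one-dimensional Prékopa–Leindler inequality (Prékopa, 1973), which we write out in full.

**Proof:** The last fraction in Eq. (6) is the $j$-th moment of the gamma density $\gamma(t)=t^{k-2}e^{-t}/(k-2)!$ on $(0,\infty)$. By the binomial theorem,

$$\mathcal C_k^n=\int_0^\infty F_n(t)\,dt,\qquad F_n(t)=\Big(1+\frac tn\Big)^n\gamma(t).$$

With $F_0=\gamma$, this also holds for $n=0$.

Let $n\ge1$ and $s,t>0$. Take $n-1$ copies of $1+\frac s{n-1}$ (none if $n=1$) and $n+1$ copies of $1+\frac t{n+1}$. These $2n$ numbers sum to at most $2n+s+t$. By the AM–GM inequality, their product is at most $(1+\frac{s+t}{2n})^{2n}$. The same inequality gives $\gamma(s)\gamma(t)\le\gamma(\frac{s+t}2)^2$. Hence

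$$F_{n-1}(s)\,F_{n+1}(t)\le F_n\Big(\frac{s+t}2\Big)^2. \tag{7}$$

Each $F_m$ is positive, bounded and log-concave in $t$, and tends to zero at infinity. Put $\alpha=\sup F_{n-1}$ and $\beta=\sup F_{n+1}$. For $0<\lambda<1$, the sets $\{F_{n-1}>\lambda\alpha\}$ and $\{F_{n+1}>\lambda\beta\}$ are then non-empty bounded intervals.

The midpoints $(s+t)/2$, with $s$ in the first interval and $t$ in the second, form an interval whose length is the average of their lengths. By Eq. (7), it lies in $\{F_n>\lambda\sqrt{\alpha\beta}\}$. Integrating these lengths over $\lambda\in(0,1)$, and using $\int g=\int_0^\infty|\{g>\lambda\}|\,d\lambda$ for $g\ge0$, we obtain

$$\frac{\mathcal C_k^n}{\sqrt{\alpha\beta}}\ \ge\ \frac12\left(\frac{\mathcal C_k^{n-1}}\alpha+\frac{\mathcal C_k^{n+1}}\beta\right)\ \ge\ \sqrt{\frac{\mathcal C_k^{n-1}\,\mathcal C_k^{n+1}}{\alpha\beta}} .$$

Multiplying by $\sqrt{\alpha\beta}$ and squaring proves the claim. $\square$

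### A.2 Relation to the Original Proof

Marx and Vreeken (2019, Appendix A.1) compare the sums in Eq. (6) term by term. With $a_j(n)=n(n-1)\cdots(n-j+1)/n^j$, their argument uses that $a_j(n)-a_j(n-1)$ decreases in $n$ for $j\le n-1$. This fails for $j=5$, where

$$a_5(6)-a_5(5)=\tfrac5{54}-\tfrac{24}{625}\approx0.0542,\qquad a_5(7)-a_5(6)=\tfrac{360}{2401}-\tfrac5{54}\approx0.0573.$$

Theorem 2 shows that their lemma is nevertheless true as stated.
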